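\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage[T1]{fontenc}
\usepackage[lmargin=2.2cm,rmargin=2.2cm,tmargin=2.3cm,bmargin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\GL}{GL}

\title[Optimal quantum expanders from few samples of a design]{Optimal $k$-copy quantum expanders from $\mathrm{poly}(\log\log n)$ samples of a unitary $4k$-design}
\author{Claude}
\date{Autonomous unpublished manuscript}


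\begin{document}

\begin{abstract}
Fix $k\geq1$. Lancien showed that $d$ independent samples from a $2k$-design on $U(n)$ typically form an optimal $k$-copy tensor product expander, with expansion parameter $(2+o(1))/\sqrt d$, provided that $d$ exceeds a power of $\log n$. We prove that for any $4k$-design exponentially fewer samples suffice, namely $d\gg(\log\log n)^{12}$. For $k=1$ and uniformly random Clifford unitaries, we show that $d$ may tend to infinity arbitrarily slowly. The proof adds the Kraus operators one at a time and counts the singular values that cross a family of moving barriers. It also shows that $(\log\log n)^{12}\ll d\leq(\log n)^{9/2}$ samples from a $4$-wise independent family of permutations typically form a bipartite graph with second singular value $(2+o(1))\sqrt d$, which is false for pairwise independent families.
\end{abstract}

\maketitle

\section{Preliminary facts and tools}

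\subsection{Unitary designs and tensor product expanders} \hfill\vspace{0.1cm}

We write $\|\cdot\|_\infty$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $\mu_H$ for the Haar probability measure of a compact group, and $[d]=\{1,\ldots,d\}$. The letters $C,c$ stand for positive absolute constants and $C_k$ for a constant depending only on $k$. Their values may change from line to line.

For a probability measure $\mu$ on $U(n)$, set
\[ P^{(k)}_\mu:=\E_{U\sim\mu}\left[U^{\otimes k}\otimes\overline U^{\otimes k}\right] \quad\text{and}\quad P^{(k)}:=P^{(k)}_{\mu_H}. \]
Thus $P^{(k)}$ projects orthogonally onto the invariant vectors of the representation $U^{\otimes k}\otimes\overline U^{\otimes k}$. It is the matrix of the channel $\Pi^{(k)}:M\mapsto\E_{U\sim\mu_H}[U^{\otimes k}MU^{*\otimes k}]$.

\begin{definition}[Unitary design]
The measure $\mu$ is a $\lambda$-approximate $t$-design if $\|P^{(t)}_\mu-P^{(t)}\|_\infty\leq\lambda$. When $\lambda=0$ it is a $t$-design.
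\end{definition}

To unitaries $U_1,\ldots,U_d\in U(n)$ we attach the unital quantum channel
\begin{equation} \label{eq:Phi}
\Phi:M\in\mathcal M_{n^k}(\C)\mapsto\frac1d\sum_{s=1}^dU_s^{\otimes k}MU_s^{*\otimes k}\in\mathcal M_{n^k}(\C).
\end{equation}

\begin{definition}[Tensor product expander \cite{HH09}]
The channel $\Phi$ is a $(d,\lambda)$ $k$-copy tensor product expander if
\[ \left\|\Phi-\Pi^{(k)}\right\|_\infty=\Big\|\frac1d\sum_{s=1}^dU_s^{\otimes k}\otimes\overline U_s^{\otimes k}-P^{(k)}\Big\|_\infty\leq\lambda. \]
For $k=1$ it is simply called a $(d,\lambda)$ quantum expander.
\end{definition}

For fixed $k$ and $d=o(n^{2k})$, one cannot do better than $\lambda=(1-o(1))\,2\sqrt{d-1}/d$ (see \cite{Hastings07,Timhadjelt24} and \cite[Section 1.3]{Lancien24}). As in \cite{Lancien24}, we therefore call a sequence of such channels \emph{optimal} if $\lambda\leq(2+o(1))/\sqrt d$ as $n,d\to\infty$.

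\subsection{Presentation of the problem and main results} \hfill\vspace{0.1cm}

Haar distributed unitaries give optimal expanders with no condition on how fast $d$ grows. This goes back to Hastings \cite{Hastings07}. See \cite{Pisier14,Timhadjelt24} for the non-self-adjoint model \eqref{eq:Phi} and \cite{HH09,BC24} for tensor powers. Particular explicit optimal families are also available \cite{IJJS26,Jain26}. Our concern is the generic phenomenon: if the Haar measure is replaced by an arbitrary design of fixed order, how many samples does it take to obtain an optimal expander?

Fukuda \cite{Fukuda24} obtained $\lambda\leq C\sqrt{k\log n/d}$ for $k$-designs. Lancien \cite{Lancien24} reached the optimal value for $2k$-designs when $d\geq(\log n)^{4+\epsilon}$, using the inequalities of Bandeira, Boedihardjo and van Handel \cite{BBvH23} and of Brailovskaya and van Handel \cite{BvH24}. Substituting Tropp's recent comparison theorem \cite[Corollary 1.4]{Tropp26} for the latter lowers this condition to $d\gg(\log n)^2$. As far as we know, no better condition was available for designs of any fixed order, or even for the Clifford group. On $N$ qubits these results ask for $\mathrm{poly}(N)$ Kraus operators.

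Our main result is that, once the design has order $4k$, an exponentially smaller number is enough. Let $k$ be fixed, $n$ be large and $(\log\log n)^{12}\leq d\leq(\log n)^{9/2}$. If $U_1,\ldots,U_d$ are sampled independently from any $4k$-design, then with probability at least $1-1/\log n$
\[ \left\|\Phi-\Pi^{(k)}\right\|_\infty\leq\frac2{\sqrt d}\left(1+\frac{C\log\log n}{d^{1/12}}\right). \]
This is Corollary \ref{cor:design}, which also allows $n^{-8k-1}$-approximate designs. Larger values of $d$ are covered by \cite{Lancien24}. Hence every exact $4k$-design gives optimal expanders as soon as $d\gg(\log\log n)^{12}$, that is, with $\mathrm{poly}(\log N)$ Kraus operators on $N$ qubits.

The main example in \cite{Lancien24} is the $N$-qubit Clifford group, which is not a $4$-design \cite{ZKGG16}. Our method nonetheless applies to it, and there the dependence on the dimension disappears. For $k=1$, large $N$ and $2\leq d\leq N^{9/2}$, independent uniform Clifford unitaries satisfy, with probability at least $1-e^{-\sqrt N}$,
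\[ \left\|\Phi-\Pi^{(1)}\right\|_\infty\leq\frac2{\sqrt d}\left(1+\frac{C\log d}{d^{1/12}}\right). \]
This is Corollary \ref{cor:Clifford}. So, for every $\epsilon>0$, a bounded number of random Clifford unitaries achieves $(2+\epsilon)/\sqrt d$. The closest earlier result for bounded $d$ is due to Eberhard and Jezernik \cite[Theorem 1.3]{EJ22}. It gives a uniform spectral gap, of unspecified size, for random Schreier graphs of classical groups.

Finally, we show that information beyond the covariance is really needed. The classical counterpart of the problem concerns $t$-wise independent permutations of $[n]$. Near-Ramanujan bounds were known for polylogarithmic degree with $t=2$ \cite{BvH24,WLZ26}, and for bounded degree with $t$ growing with $n$ \cite{MOP20}. We prove that $t=4$ is enough in the same range of $d$ as above (Corollary \ref{cor:perm}), whereas $t=2$ can fail for all large $d\leq(\log_2n)^{1/5}$ (Proposition \ref{prop:affine}). The second example yields a unitary $1$-design that obeys the norm and covariance estimates used in \cite[Section 3]{Lancien24} and does not give optimal expanders for such $d$.

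\subsection{Proof strategy and main technical tools} \hfill\vspace{0.1cm}

The task is to bound the norm of $X_d$, where $X_j=\sum_{s\leq j}\rho(U_s)$ and $\rho$ is an irreducible representation of dimension $D$. The trace method would need moments of order $\log D$. A design of fixed order does not control these when $d\ll\log D$, since each $U_s$ is then repeated many times. The moments that it does control only show that a small fraction of the singular values can be too large.

We improve this fraction by iteration. Let the summands arrive one by one, and place above the spectrum of $X_j$ a family of closely spaced barriers, which move up with $j$ from about $\sqrt d$ to about $2\sqrt d$. Suppose that a fraction $\varepsilon$ of the singular values lies above one barrier. The corresponding subspace is independent of the next summand, which moves it almost entirely off itself. As a result, only a fraction of order $\varepsilon^2$ can cross the next barrier. After $O(\log\log D)$ barriers the fraction is below $1/D$, so it is zero.

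Moving barriers are borrowed from Batson, Spielman and Srivastava \cite{BSS12} and from the random version of their method in \cite{SV13}. We count eigenvalues where they use a potential function. The induction over levels is modelled on the analysis of the power of two choices by Azar, Broder, Karlin and Upfal \cite{ABKU99}.

Two elementary tools will be used. The first concerns a compact group $\G$. For a unitary irreducible representation $\sigma$, write $D_\sigma$ for its dimension and $\tau_\sigma(A)=\tr\sigma(A)/D_\sigma$. If $\sigma$ is nontrivial, $U\sim\mu_H$, $A\in\G$ and $a=\pm1$, then
\begin{equation} \label{eq:Schur}
\E\,\sigma(U)=0,\qquad \E\,|\tau_\sigma(U)|^2=\frac1{D_\sigma^2},\qquad \E\,\sigma(U^aAU^{-a})=\tau_\sigma(A)I,\qquad \left\|\E\,\sigma(U^aAU^a)\right\|_\infty\leq\frac1{D_\sigma}.
\end{equation}
The first three statements are consequences of Schur's lemma. For the last, put $W=U^aA$, so that $U^aAU^a=W^2A^{-1}$. The matrix $\E\,\sigma(W^2)$ is scalar, and its trace is the Frobenius--Schur indicator, which is $0$ or $\pm1$.

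The second concerns the number $n_-(M)$ of negative eigenvalues of a Hermitian matrix $M$. By the min-max principle, $M\geq M_1+M_2$ implies $n_-(M)\leq n_-(M_1)+n_-(M_2)$. Moreover, block Gaussian elimination and Sylvester's law of inertia give
\begin{equation} \label{eq:inertia}
n_-\begin{pmatrix}M_{11}&M_{12}\\M_{12}^*&M_{22}\end{pmatrix}=n_-\left(M_{11}-M_{12}M_{22}^{-1}M_{12}^*\right)\quad\text{whenever }M_{22}>0.
\end{equation}

\section{Sums of few random unitaries in an irreducible representation}
\label{sec:general}

In this section $\G$ is a compact group, $\rho$ is a unitary irreducible representation of dimension $D\geq2$, and $U_1,U_2,\ldots$ are independent samples from a probability measure $\mu$ on $\G$.

\subsection{Words and the regularity assumption} \hfill\vspace{0.1cm}

For a word $w=(s_1,\ldots,s_m)$ of length $|w|=m$, define the alternating products
\[ U_w^+:=U_{s_1}U_{s_2}^{-1}U_{s_3}\cdots\quad\text{and}\quad U_w^-:=U_{s_1}^{-1}U_{s_2}U_{s_3}^{-1}\cdots. \]
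A letter of $w$ is \emph{single}, \emph{double} or \emph{heavy} according to whether it occurs once, twice or more often. Two double letters $s,t$ \emph{cross} if they occur in the order $s,t,s,t$ or $t,s,t,s$. We call $w$
\begin{itemize}
\item \emph{good} if it has a single letter or two crossing double letters;
\item \emph{planar} if all its letters are double and no two of them cross (the empty word is planar);
\item \emph{bad} otherwise.
\end{itemize}
Good words have small expected characters, and second moments are enough to see it.

\begin{lemma} \label{lem:good}
Let $\pi$ be a nontrivial irreducible representation of $\G$. Suppose that $|\E_\mu\varphi-\E_{\mu_H}\varphi|\leq\eta\sup|\varphi|$ for every polynomial $\varphi$ of degree at most $2$ in the entries of $\pi$ and $\overline\pi$. Then every good word $w$ satisfies
\[ \left|\E\,\tau_\pi(U_w^\pm)\right|\leq\frac1{D_\pi}+2\eta. \]
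\end{lemma}

\begin{proof}
Choose a single letter $s$, or two crossing double letters $s,t$. As a function of the group element attached to one chosen letter, $\tau_\pi(U_w^\pm)$ is a polynomial of degree at most $2$ that is bounded by $1$. At a cost of $2\eta$, we may thus assume that the chosen elements are Haar distributed. In the case of a single letter the expectation then vanishes.

In the other case, cyclicity of the trace gives $\tau_\pi(U_w^\pm)=\tau_\pi(U_s^aAU_s^bB)$ with $a,b=\pm1$, where each of $A,B$ contains $U_t$ exactly once and does not contain $U_s$. If $a=b$, the average over $U_s$ has modulus at most $1/D_\pi$ by \eqref{eq:Schur}. If $a=-b$, it equals $\tau_\pi(A)\tau_\pi(B)$. Each of $A$ and $B$ is Haar distributed, so $\E|\tau_\pi(A)\tau_\pi(B)|\leq1/D_\pi^2$ by the Cauchy--Schwarz inequality.
\end{proof}

Next we count the remaining words. For $0\leq j\leq d$, set
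\[ a_j:=\sqrt d+\frac j{\sqrt d},\quad\text{so that}\quad a_j\geq\max\left(2\sqrt j,\sqrt d\right)\quad\text{and}\quad a_d=2\sqrt d. \]

\begin{lemma} \label{lem:count}
Let $0\leq j,m\leq d$. The set $[j]^m$ contains at most $a_j^m$ planar words and at most $a_j^m(e^{56m^3/\sqrt d}-1)$ bad words. Moreover, $\sum_wa_j^{-|w|-1}\leq1/\sqrt d$, where the sum runs over all planar words with letters in $[j]$.
\end{lemma}

\begin{proof}
The non-crossing pairings of $2p$ points are counted by the Catalan number $\mathrm{Cat}_p\leq4^p$. So there are at most $\mathrm{Cat}_p\,j^p\leq a_j^{2p}$ planar words of length $2p$, and none of odd length. The last claim is clear for $j=0$, and otherwise it follows from
\[ \sum_{p\geq0}\frac{\mathrm{Cat}_p\,j^p}{a_j^{2p+1}}=\frac{a_j-\sqrt{a_j^2-4j}}{2j}=\frac1{\sqrt d}. \]

In a bad word, the heavy letters occupy $h\geq3$ positions, which can be chosen in at most $(em/h)^h$ ways. The other positions form a planar word, for which there are at most $a_j^{m-h}$ choices. There are at most $b=\lfloor h/3\rfloor$ distinct heavy letters. Since $x\mapsto(ed/x)^x$ increases on $(0,d]$, the number of ways to fill the heavy positions is at most
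\[ \binom db\,b^h\leq\left(\frac{3ed}h\right)^{h/3}\left(\frac h3\right)^h\leq(dh^2)^{h/3}. \]
Put $y=56m^3/\sqrt d$. Using $a_j\geq\sqrt d$ and $8e^3\leq168$, the number of bad words is at most
\[ a_j^m\sum_{h\geq3}\left(\frac{e^3m^3}{h\sqrt d}\right)^{h/3}\leq a_j^m\sum_{h\geq3}2^{-h}\left(\frac{3y}h\right)^{h/3}. \]
The quantity $(3y/h)^{h/3}$ is always at most $e^y$, and it is at most $y$ when $y\leq1$. In both cases $y\leq1$ and $y>1$, the last sum is therefore at most $e^y-1$.
\end{proof}

Let $\Sigma(\rho)$ be the set of nontrivial irreducible components of $\rho\otimes\overline\rho$, and for $A\in\G$ let
\[ \kappa(A):=\max_{\sigma\in\Sigma(\rho)}|\tau_\sigma(A)|. \]

\begin{definition}[Regular pair] \label{def:regular}
Given $0<\alpha\leq1$, the pair $(\mu,\rho)$ is $\alpha$-regular if:
\begin{itemize}
\item[(R1)] $D_\sigma\geq D^\alpha$ for every $\sigma\in\Sigma(\rho)$;
\item[(R2)] $|\E_\mu\varphi-\E_{\mu_H}\varphi|\leq D^{-\alpha}\sup|\varphi|$ for every polynomial $\varphi$ of degree at most $4$ in the entries of $\rho$ and $\overline\rho$;
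\item[(R3)] $\E\,\kappa(U_w^\pm)\leq D^{-\alpha}$ for every good word $w$.
\end{itemize}
\end{definition}

In all our applications, (R3) will be derived from Lemma \ref{lem:good}.

\subsection{Main technical results} \hfill\vspace{0.1cm}

Until the end of this section, $(\mu,\rho)$ is $\alpha$-regular and $d\geq d_0(\alpha)$, where $d_0(\alpha)$ is a sufficiently large constant. We set
\[ \delta:=d^{-1/12},\qquad\ell:=\left\lceil2\delta^{-1}\log d\right\rceil,\qquad\theta:=D^{-\alpha/2}, \]
and note that $(1+\delta)^{-\ell}\leq1/d$. For $i\geq0$ and $0\leq j\leq d$, the barriers and the associated counts are
\[ u_{i,j}:=(1+\delta)^{i+1}a_j,\qquad r_{i,j}:=\#\Big\{\text{singular values of }X_j=\sum_{s=1}^j\rho(U_s)\text{ larger than }u_{i,j}\Big\}. \]
In particular $r_{i,0}=0$. Lemma \ref{lem:start} handles the lowest barrier. Lemmas \ref{lem:mix} and \ref{lem:step} then allow us to pass from one barrier to the next.

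\begin{lemma} \label{lem:start}
If $d\leq(\log D)^{9/2}$, then $\E\,r_{0,j}\leq D\exp(-2d^{1/10})$ for all $0\leq j\leq d$.
\end{lemma}

\begin{proof}
For every even $m$ we have
\begin{equation} \label{eq:moment}
r_{0,j}\,(1+\delta)^ma_j^m\leq\tr\left((X_jX_j^*)^{m/2}\right)=D\sum_{w\in[j]^m}\tau_\rho(U_w^+).
\end{equation}
Take $m=2\lfloor d^{1/5}/2\rfloor$. By Lemma \ref{lem:count}, planar and bad words contribute at most $a_j^m\exp(56d^{1/10})$ to the sum. By (R2) and Lemma \ref{lem:good}, the expected contribution of good words has modulus at most $3d^mD^{-\alpha}$. This is at most $1$, because $m\log d\leq5(\log D)^{9/10}\log\log D$ and $D$ is large. Finally $m\log(1+\delta)\geq d^{7/60}/3$, so that
\[ \E\,r_{0,j}\leq2D\exp\left(56d^{1/10}-d^{7/60}/3\right)\leq D\exp\left(-2d^{1/10}\right). \qedhere \]
\end{proof}

The next lemma is a mixing estimate of the kind familiar from quasirandom groups \cite{Gowers08}. It is the only place where the full degree $4$ in (R2) is used.

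\begin{lemma} \label{lem:mix}
Let $P_1,P_2$ be orthogonal projectors of rank $r$ on $\C^D$, and let $U\sim\mu$. Suppose that either $V=U^{\pm1}$, or $V=U^aAU^b$ with $a,b=\pm1$ and a fixed $A\in\G$ such that $\kappa(A)\leq\theta$. Then
\[ \E\left\|P_1\rho(V)P_2\right\|_2^2\leq\frac{r^2}D+2\theta r. \]
\end{lemma}

\begin{proof}
The function $\|P_1\rho(V)P_2\|_2^2=\tr(P_1\rho(V)P_2\rho(V)^*)$ of $U$ is a polynomial of degree at most $4$, with values in $[0,r]$. By (R2), replacing $\mu$ by $\mu_H$ changes its expectation by at most $D^{-\alpha}r\leq\theta r$.

Conjugation by $\rho$ is the representation $\rho\otimes\overline\rho$. It fixes $I$, and the traceless matrices form an orthogonal sum of copies of elements of $\Sigma(\rho)$. For $U\sim\mu_H$, equation \eqref{eq:Schur} and (R1) show that $M\mapsto\E[\rho(V)M\rho(V)^*]$ has norm at most $\theta$ on traceless matrices. Now decompose $P_1$ and $P_2$ into $(r/D)I$ and a traceless part. The scalar parts contribute $r^2/D$. The traceless parts have Hilbert--Schmidt norm at most $\sqrt r$, and so contribute at most $\theta r$.
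\end{proof}

Let $\mathcal E_j$ be the event that $\kappa(U_w^\pm)\leq\theta$ for all good words $w$ with letters in $[j]$ and $|w|<\ell$. It depends only on $U_1,\ldots,U_j$. The following estimate is the core of the argument.

\begin{lemma} \label{lem:step}
Let $i\geq0$ and $0\leq j<d$. On the event $\mathcal E_j$,
\[ \E\left[\left(r_{i+1,j+1}-r_{i+1,j}\right)_+\,\middle|\,U_1,\ldots,U_j\right]\leq d^{\ell+2}\left(\frac{r_{i,j}^2}D+\theta\,r_{i,j}\right). \]
\end{lemma}

\begin{proof}
Fix $U_1,\ldots,U_j$ in $\mathcal E_j$. Introduce the Hermitian matrices
\[ Z_s:=\begin{pmatrix}0&\rho(U_s)\\\rho(U_s)^*&0\end{pmatrix},\qquad Y:=Z_1+\cdots+Z_j,\qquad Z:=Z_{j+1}. \]
We have $Z_s^2=I$, and the eigenvalues of $Y$ are the singular values of $X_j$ together with their opposites. Write $v=u_{i,j}$, $u=u_{i+1,j}$, $u'=u_{i+1,j+1}$ and $\gamma=\delta\sqrt d=d^{5/12}$. Then
\begin{equation} \label{eq:gaps}
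u'\geq u=(1+\delta)v,\qquad u'-v\geq\gamma,\qquad u'-u\geq\frac{1+2\delta}{\sqrt d}.
\end{equation}
Let $P$ be the spectral projector of $Y$ for $\{|x|>v\}$, and let $Q=I-P$. Since $Y^2=X_jX_j^*\oplus X_j^*X_j$, we have $P=P_1\oplus P_2$, where $P_1$ and $P_2$ both have rank $r=r_{i,j}$.

\smallskip
\emph{Step 1: Reduction to the range of $P$.} On the range of $Q$ we have $u'-Y\geq\gamma$. Let $G$ be the inverse of $u'-Y$ there, extended by $0$, so that $0\leq G\leq1/\gamma$. Since $\|Z\|_\infty=1$,
\[ Q(u'-Y-Z)Q\geq(1-1/\gamma)\,Q(u'-Y)Q. \]
The left-hand side is thus positive definite on the range of $Q$, and its inverse is at most $(1-1/\gamma)^{-1}G\leq G+2/\gamma^2$. The off-diagonal block of $u'-Y-Z$ is $-PZQ$. By \eqref{eq:inertia}, we get $r_{i+1,j+1}=n_-(u'-Y-Z)=n_-(S)$, where the Schur complement $S$ satisfies
\begin{equation} \label{eq:S}
S\geq P(u-Y)P+P\left(\frac{1+2\delta}{\sqrt d}-\frac2{\gamma^2}-Z-ZGZ\right)P.
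\end{equation}
Every eigenvector of $Y$ with eigenvalue above $u$ lies in the range of $P$. Hence $n_-(P(u-Y)P)=r_{i+1,j}$.

\smallskip
\emph{Step 2: Expansion of $G$ into words.} For $w=(s_1,\ldots,s_m)$, write $Z_w=Z_{s_1}\cdots Z_{s_m}$. Define
\[ T:=\sum_{m<\ell}\frac{Y^m}{(u')^{m+1}}=\sum_{m<\ell}\ \sum_{w\in[j]^m}\frac{Z_w}{(u')^{m+1}}. \]
This matrix commutes with $P$, so $QT=T-PTP$. Since $\|QY\|_\infty\leq v$, the Neumann series and \eqref{eq:gaps} give
\[ \left\|G-(T-PTP)\right\|_\infty\leq\frac{(v/u')^\ell}{u'-v}\leq\frac1d. \]
Split $T=T_{\mathrm{planar}}+T_{\mathrm{bad}}+T_{\mathrm{good}}$ according to the type of $w$. Types are preserved by reversal, so the three parts are Hermitian. A nonempty planar word has two equal adjacent letters, and deleting them leaves a planar word. Hence $Z_w=I$ for all planar $w$, and Lemma \ref{lem:count} yields $T_{\mathrm{planar}}\leq1/\sqrt d$. We also have $56\ell^3\leq\sqrt d$ and $u'\geq(1+\delta)a_j\geq\sqrt d$, so the same lemma gives
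\[ \|T_{\mathrm{bad}}\|_\infty\leq\frac1{\sqrt d}\sum_{m<\ell}(1+\delta)^{-m}\,\frac{112\,m^3}{\sqrt d}\leq\frac C{\delta^4d}=Cd^{-2/3}. \]
The three error terms $2/\gamma^2$, $1/d$ and $Cd^{-2/3}$ add up to less than $\delta/\sqrt d=d^{-7/12}$. Therefore \eqref{eq:S} implies
\[ S\geq P(u-Y)P+\left(\frac\delta{\sqrt d}P-F\right),\quad\text{where}\quad F:=PZP-(PZP)T(PZP)+PZT_{\mathrm{good}}ZP. \]
At most $(d/\delta^2)\|F\|_2^2$ eigenvalues of $F$ exceed $\delta/\sqrt d$. Consequently,
\begin{equation} \label{eq:increment}
r_{i+1,j+1}\leq r_{i+1,j}+\frac d{\delta^2}\|F\|_2^2.
\end{equation}

\smallskip
\emph{Step 3: Averaging over $U=U_{j+1}$.} Let $K$ be the sum of the coefficients $(u')^{-|w|-1}$ occurring in $T$. Then $\|T\|_\infty\leq K\leq\sum_{m<\ell}d^{(m-1)/2}$, so that $1+2K\leq d^{\ell/2}$. By the triangle inequality,
\[ \|F\|_2\leq(1+K)\|PZP\|_2+\sum_{w\text{ good},\,|w|<\ell}(u')^{-|w|-1}\|PZZ_wZP\|_2. \]
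The two nonzero blocks of $Z$ are $\rho(U^{\pm1})$. The two nonzero blocks of $ZZ_wZ$ have the form $\rho(U^aAU^b)$ with $A\in\{U_w^+,U_w^-\}$, and $\kappa(A)\leq\theta$ when $w$ is good. By Lemma \ref{lem:mix}, each Hilbert--Schmidt norm on the right-hand side has second moment at most $2(r^2/D+2\theta r)$. Minkowski's inequality then gives
\[ \E_U\|F\|_2^2\leq4d^\ell\left(\frac{r^2}D+\theta r\right). \]
The lemma follows from \eqref{eq:increment}, since $4d/\delta^2\leq d^2$.
\end{proof}

We now iterate Lemma \ref{lem:step}. The estimate at the lowest barrier is kept as a parameter, because a much better one is available for the Clifford group.

\begin{proposition} \label{prop:iterate}
Let $d^{1/10}\leq f\leq(\alpha/2)\log D$, and suppose that $\E\,r_{0,j}\leq De^{-2f}$ for all $0\leq j\leq d$. Then, with probability at least $1-e^{-f/4}$,
\[ \|X_d\|_\infty\leq2\sqrt d\,(1+\delta)^{3\log((\log D)/f)+4/\alpha+3}. \]
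\end{proposition}

\begin{proof}
Note that $\theta\leq e^{-f}$. Set $\varepsilon_0=e^{-f}$ and $\varepsilon_{i+1}=\varepsilon_i\max(\varepsilon_i,\theta)^{1/2}$, and let $L$ be the first index with $\varepsilon_L<1/D$. As long as $\varepsilon_i>\theta$, we have $\varepsilon_i=\exp(-(3/2)^if)$, so there are at most $1+3\log((\log D)/f)$ such indices. Each later step multiplies $\varepsilon_i$ by $D^{-\alpha/4}$, so at most $4/\alpha+1$ further steps are needed. Thus
\[ L\leq3\log((\log D)/f)+4/\alpha+2. \]
Let $\mathcal B_i$ be the event that $r_{i,j}\leq\varepsilon_iD$ for all $0\leq j\leq d$. On $\mathcal B_L$ the integer $r_{L,d}$ vanishes, that is, $\|X_d\|_\infty\leq2\sqrt d(1+\delta)^{L+1}$. It remains to bound $\P(\mathcal B_L^c)$.

By Markov's inequality, $\P(\mathcal B_0^c)\leq de^{-f}$. There are at most $d^\ell$ words of length less than $\ell$, so (R3) gives $\P(\mathcal E_d^c)\leq2d^\ell\theta\leq2d^\ell e^{-f}$. For $i\geq0$, define
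\[ \Xi_i:=\sum_{j=0}^{d-1}\left(r_{i+1,j+1}-r_{i+1,j}\right)_+\mathbf 1_{\mathcal E_j\cap\{r_{i,j}\leq\varepsilon_iD\}}. \]
The $j$-th indicator depends only on $U_1,\ldots,U_j$. Lemma \ref{lem:step} therefore shows that $\E\,\Xi_i\leq2d^{\ell+3}\varepsilon_i\max(\varepsilon_i,\theta)D$. On $\mathcal E_d\cap\mathcal B_i$ all the indicators equal $1$, and so $r_{i+1,j}\leq\Xi_i$ for every $j$. Hence
\[ \P\left(\mathcal E_d\cap\mathcal B_i\cap\mathcal B_{i+1}^c\right)\leq\P\left(\Xi_i>\varepsilon_{i+1}D\right)\leq2d^{\ell+3}\max(\varepsilon_i,\theta)^{1/2}. \]
Summing over the two groups of indices above, we find $\sum_{i<L}\max(\varepsilon_i,\theta)^{1/2}\leq(4/\alpha+3)e^{-f/2}$. Altogether,
\[ \P(\mathcal B_L^c)\leq(d+2d^\ell)e^{-f}+2(4/\alpha+3)\,d^{\ell+3}e^{-f/2}. \]
This is at most $e^{-f/4}$, because $(\ell+3)\log d\leq Cd^{1/12}(\log d)^2$ while $f\geq d^{1/10}$.
\end{proof}

Combining the last result with Lemma \ref{lem:start} gives our general norm bound.

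\begin{theorem} \label{th:main}
For every $0<\alpha\leq1$ there is $d_0(\alpha)$ with the following property. If $(\mu,\rho)$ is $\alpha$-regular and $d_0(\alpha)\leq d\leq(\log D)^{9/2}$, then
\[ \P\left(\Big\|\sum_{s=1}^d\rho(U_s)\Big\|_\infty\leq2\sqrt d\,\exp\left(\frac{4\log\log D}{d^{1/12}}\right)\right)\geq1-\exp\left(-\frac{d^{1/10}}4\right). \]
\end{theorem}

\begin{proof}
The assumptions force $D$ to be large in terms of $\alpha$. So $d^{1/10}\leq(\log D)^{9/20}\leq(\alpha/2)\log D$ and $4/\alpha+3\leq\log\log D$. By Lemma \ref{lem:start}, we can apply Proposition \ref{prop:iterate} with $f=d^{1/10}$, and the exponent appearing there is at most $4\log\log D$.
\end{proof}

\section{Optimal \texorpdfstring{$k$}{k}-copy tensor product expanders from unitary \texorpdfstring{$4k$}{4k}-designs}
\label{sec:designs}

\subsection{Main technical results} \hfill\vspace{0.1cm}

Here $\G=U(n)$, $k$ is fixed, and $n\geq n_0(k)$ is large. We check Definition \ref{def:regular}, starting with a character estimate.

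\begin{lemma} \label{lem:char}
Let $\sigma$ be a nontrivial irreducible component of $U^{\otimes m}\otimes\overline U^{\otimes m}$, with $m\leq2k$. Then $D_\sigma\geq n$, and for all $A\in U(n)$,
\[ |\tau_\sigma(A)|\leq\frac{|\tr A|^2}{n^2}+\frac{C_k}n. \]
\end{lemma}

\begin{proof}
Such components are indexed by pairs $(\lambda,\nu)$ of partitions of the same integer $q$, with $1\leq q\leq m$. For $n\geq2m$, Koike's formula \cite{Koike89} expresses the character in terms of skew Schur functions of the eigenvalues:
\[ \tr\sigma(A)=\sum_\zeta(-1)^{|\zeta|}s_{\lambda/\zeta}(A)\,s_{\nu/\zeta'}(A^{-1}), \]
where $\zeta$ runs over partitions and $\zeta'$ is the conjugate of $\zeta$. Expanding into power sums gives a polynomial in the traces $\tr(A^{\pm p})$ whose coefficients do not depend on $n$. Its only monomial with $2q$ factors is $|\tr A|^{2q}$. This monomial comes from $\zeta=\emptyset$ and has a positive coefficient $c_{\lambda,\nu}$. All other monomials have fewer factors, each of modulus at most $n$. Hence
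\[ \left|\tr\sigma(A)-c_{\lambda,\nu}|\tr A|^{2q}\right|\leq C_kn^{2q-1}. \]
Taking $A=I$ gives $D_\sigma=c_{\lambda,\nu}n^{2q}(1+O_k(1/n))$. Both claims follow, since $|\tr A|\leq n$ and $q\geq1$.
\end{proof}

\begin{lemma} \label{lem:design-regular}
Let $\mu$ be an $n^{-8k-1}$-approximate $4k$-design, and let $\rho$ be a nontrivial irreducible component of $U^{\otimes k}\otimes\overline U^{\otimes k}$. Then $n\leq D\leq n^{2k}$, and $(\mu,\rho)$ is $1/(4k)$-regular.
\end{lemma}

\begin{proof}
The bounds on $D$ follow from Lemma \ref{lem:char}. With $\alpha=1/(4k)$ they give $D^\alpha\leq\sqrt n$, and the same lemma then yields (R1).

Let $\varphi$ be a linear combination of entries of $R(U)=U^{\otimes4k}\otimes\overline U^{\otimes4k}$. By Schur orthogonality we can write $\varphi=\sum_\sigma D_\sigma\tr(B_\sigma\sigma)$, with $\sum_\sigma D_\sigma\|B_\sigma\|_2^2=\E_{\mu_H}|\varphi|^2$. The sums run over the inequivalent irreducible components of $R$, so $\sum_\sigma D_\sigma\leq n^{8k}$. For nontrivial $\sigma$, our assumption gives $\|\E_\mu\sigma\|_2\leq\sqrt{D_\sigma}\,n^{-8k-1}$. By the Cauchy--Schwarz inequality,
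\begin{equation} \label{eq:approx}
\left|\E_\mu\varphi-\E_{\mu_H}\varphi\right|\leq n^{-8k-1}\Big(\sum_\sigma D_\sigma^2\Big)^{1/2}\left(\E_{\mu_H}|\varphi|^2\right)^{1/2}\leq\frac{\sup|\varphi|}n.
\end{equation}
Since $U\otimes\overline U$ contains the trivial representation, $R$ contains $U^{\otimes m}\otimes\overline U^{\otimes m}$ for every $m\leq4k$. So \eqref{eq:approx} applies to all polynomials of degree at most $4$ in the entries of $\rho$ and $\overline\rho$. This proves (R2).

It also applies to polynomials of degree at most $2$ in the entries of the adjoint representation $\pi$ and its conjugate. The character of $\pi$ is $|\tr A|^2-1$. Lemma \ref{lem:good} with $\eta=1/n$ thus gives $\E|\tr U_w^\pm|^2/n^2\leq C/n$ for every good word $w$. By Lemma \ref{lem:char}, $\E\,\kappa(U_w^\pm)\leq C_k/n\leq D^{-\alpha}$, which is (R3).
\end{proof}

\subsection{Implication concerning channels sampled from a design} \hfill\vspace{0.1cm}

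\begin{corollary} \label{cor:design}
Let $k\geq1$, $n\geq n_0(k)$ and $(\log\log n)^{12}\leq d\leq(\log n)^{9/2}$. Let $U_1,\ldots,U_d$ be independent samples from a $4k$-design on $U(n)$, or more generally from an $n^{-8k-1}$-approximate $4k$-design. Then the channel \eqref{eq:Phi} satisfies
\[ \P\left(\left\|\Phi-\Pi^{(k)}\right\|_\infty\leq\frac2{\sqrt d}\left(1+\frac{C\log\log n}{d^{1/12}}\right)\right)\geq1-\frac1{\log n}, \]
where $C<\infty$ is an absolute constant.
\end{corollary}

For $d\geq(\log n)^{9/2}$ and exact designs, \cite[Section 3.2]{Lancien24} gives the bound $2(1+C_k(\log n)^{-1/12})/\sqrt d$ with probability at least $1-n^{-k}$. Together, the two results show that exact $4k$-designs give optimal expanders whenever $d\gg(\log\log n)^{12}$. The approximation error allowed in Corollary \ref{cor:design} is achieved on $N$ qubits by local random circuits of size polynomial in $N$ \cite{BHH16}.

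\begin{proof}
The norm $\|\Phi-\Pi^{(k)}\|_\infty$ is the maximum of $\|\sum_s\rho(U_s)\|_\infty/d$ over the nontrivial irreducible components $\rho$ of $U^{\otimes k}\otimes\overline U^{\otimes k}$. Up to equivalence there are at most $C_k$ of them. By Lemma \ref{lem:design-regular}, Theorem \ref{th:main} applies to each, and $\log\log D\leq2\log\log n$. Since $x=\log\log n/d^{1/12}\leq1$, we have $e^{8x}\leq1+e^8x$. The total failure probability is at most $C_k\exp(-(\log\log n)^{6/5}/4)\leq1/\log n$.
\end{proof}

\section{Nearly optimal expanders from a bounded number of Clifford unitaries}
\label{sec:Clifford}

\subsection{Main technical results} \hfill\vspace{0.1cm}

Now let $n=2^N$ with $N$ larger than an absolute constant. Let $\G$ be the $N$-qubit Clifford group modulo phases, and let $\mu=\mu_H$. The Pauli operators form a normal subgroup $\F_2^{2N}$ of $\G$, with quotient $\Sp_{2N}(\F_2)$. Let $\rho$ be the action by conjugation on traceless matrices, so that $D=n^2-1$. In the Pauli basis, $\rho(U)$ is a signed permutation matrix. Its underlying permutation is the action on nonzero vectors of the image of $U$ in $\Sp_{2N}(\F_2)$. The representation $\rho$ is irreducible, because the basis vectors carry distinct characters of the Pauli subgroup and are permuted transitively.

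\begin{lemma} \label{lem:Clifford-regular}
The pair $(\mu,\rho)$ is $1/5$-regular.
\end{lemma}

\begin{proof}
We first recall why every nontrivial irreducible representation $\pi$ of $\G$ has dimension at least $n/4$. If $\pi$ is nontrivial on the Pauli subgroup, then its restriction contains one nontrivial character of that subgroup, and hence by conjugation all $4^N-1$ of them. Otherwise $\pi$ is a faithful representation of the simple group $\Sp_{2N}(\F_2)$. This group contains $\GL_N(\F_2)$, and therefore $\F_2^{N-1}\rtimes\GL_{N-1}(\F_2)$. The same argument then gives $D_\pi\geq2^{N-1}-1$. This proves (R1), and (R2) is immediate.

Let $\sigma\in\Sigma(\rho)$. The function $|\tau_\sigma|^2$ is the normalized character of $\sigma\otimes\overline\sigma$, which contains the trivial representation once. Applying Lemma \ref{lem:good} with $\eta=0$ to the other components, we get for every good word $w$
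\[ \E|\tau_\sigma(U_w^\pm)|^2\leq\frac1{D_\sigma^2}+\frac4n\leq\frac8n. \]
Since $\rho$ is real, $|\Sigma(\rho)|$ is at most the dimension of the space of invariants of $\rho^{\otimes4}$. This is at most the number of orbits of $\Sp_{2N}(\F_2)$ on $4$-tuples of vectors. By Witt's theorem, an orbit is determined by the linear relations and the symplectic products among the four vectors, so their number is bounded. Hence $\E\,\kappa(U_w^\pm)\leq C/\sqrt n\leq D^{-1/5}$, which is (R3).
\end{proof}

To improve on Lemma \ref{lem:start}, we use a theorem of Eberhard and Jezernik \cite[Theorem 4.2]{EJ22}. We need only the following special case. There is an absolute constant $c>0$ such that, for large $N$, every nontrivial element $x$ of a free group with reduced length less than $N/40$, evaluated at independent uniform $g_s\in\Sp_{2N}(\F_2)$, satisfies
\begin{equation} \label{eq:EJ}
\P\big(\dim\ker(x(g_1,g_2,\ldots)-I)\geq N\big)\leq2^{-cN}.
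\end{equation}

\begin{lemma} \label{lem:Clifford-start}
Let $d_0(1/5)\leq d\leq N^{9/2}$. There is $f$ with $cN/(d^{1/12}\log d)\leq f\leq(\log D)/10$ such that $\E\,r_{0,j}\leq De^{-2f}$ for all $0\leq j\leq d$.
\end{lemma}

\begin{proof}
The modulus of $\tr\rho(U)$ is at most the number of vectors fixed by the image of $U$. By \eqref{eq:EJ}, there is thus an absolute constant $c_0>0$ such that $\E|\tau_\rho(U_w^+)|\leq D^{-c_0}$ whenever $|w|<N/40$ and the alternating product defining $U_w^+$ is nontrivial in the free group.

Take $m=2\lfloor c_1\log D/\log d\rfloor$, where the absolute constant $c_1>0$ is small enough that $m<N/40$ and $d^m\leq D^{c_0}$. If $w\in[j]^m$ gives the trivial element of the free group, its cancellations define a non-crossing pairing of equal letters. So there are at most $\mathrm{Cat}_{m/2}\,j^{m/2}\leq a_j^m$ such words. Equation \eqref{eq:moment} now gives
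\[ \E\,r_{0,j}\leq2D(1+\delta)^{-m}\leq2De^{-\delta m/2}. \]
As $d\leq N^{9/2}$, the quantity $\delta m$ is large, and $f=\delta m/5$ has the required properties.
\end{proof}

\subsection{Implication concerning random Clifford channels} \hfill\vspace{0.1cm}

\begin{corollary} \label{cor:Clifford}
There is an absolute constant $C<\infty$ with the following property. Let $N\geq C$ and $2\leq d\leq N^{9/2}$, and let $U_1,\ldots,U_d$ be independent uniform $N$-qubit Clifford unitaries. Then the channel \eqref{eq:Phi} with $k=1$ satisfies
\[ \P\left(\left\|\Phi-\Pi^{(1)}\right\|_\infty\leq\frac2{\sqrt d}\left(1+\frac{C\log d}{d^{1/12}}\right)\right)\geq1-e^{-\sqrt N}. \]
\end{corollary}

The Clifford group is a $2$-design, so larger values of $d$ are again covered by \cite{Lancien24}. Random Clifford channels are thus optimal expanders however slowly $d$ tends to infinity with $N$.

\begin{proof}
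We have $\|\Phi-\Pi^{(1)}\|_\infty=\|X_d\|_\infty/d\leq1$. By enlarging $C$, we may therefore assume that $d\geq d_0(1/5)$. The number $f$ given by Lemma \ref{lem:Clifford-start} satisfies
\[ f\geq\frac{cN^{5/8}}{\log N}\geq4\sqrt N\geq d^{1/10}\quad\text{and}\quad\frac{\log D}f\leq Cd^{1/12}\log d. \]
By Lemma \ref{lem:Clifford-regular} and Proposition \ref{prop:iterate}, with probability at least $1-e^{-\sqrt N}$,
\[ \|X_d\|_\infty\leq2\sqrt d\,(1+\delta)^{C\log d}\leq2\sqrt d\left(1+C'\delta\log d\right), \]
where $C'$ is absolute because $\delta\log d$ is bounded.
\end{proof}

\section{Four-wise versus pairwise independent permutations}
\label{sec:perm}

\subsection{Main technical results} \hfill\vspace{0.1cm}

A random permutation of $[n]$ is \emph{$t$-wise independent} if it sends each $t$-tuple of distinct points to a uniformly distributed $t$-tuple of distinct points. A family of $d$ permutations defines a $d$-regular bipartite multigraph. We write $s_2$ for its second singular value, which is the norm of the sum of the permutation matrices on vectors of mean zero.

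\begin{corollary} \label{cor:perm}
Let $n\geq C$ and $(\log\log n)^{12}\leq d\leq(\log n)^{9/2}$. For $d$ independent samples from any $4$-wise independent distribution on permutations of $[n]$,
\[ \P\left(s_2\leq2\sqrt d\left(1+\frac{C\log\log n}{d^{1/12}}\right)\right)\geq1-\frac1{\log n}. \]
\end{corollary}

\begin{proof}
Let $\G$ be the symmetric group and let $\rho$ be its standard representation, of dimension $D=n-1$. The entries of $\rho$ are linear in those of the permutation matrix, so (R2) holds with no error. If $A$ has $p$ fixed points and $p'$ cycles of length $2$, the characters of the three elements of $\Sigma(\rho)$ take at $A$ the values
\[ p-1,\qquad\frac{p(p-3)}2+p',\qquad\frac{(p-1)(p-2)}2-p'. \]
Their dimensions are therefore at least $n-1$, and $\kappa(A)\leq(p+C)/n$. By Lemma \ref{lem:good} with $\pi=\rho$ and $\eta=0$, a good word has at most $2$ fixed points on average. So $(\mu,\rho)$ is $1/2$-regular.

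Now apply Theorem \ref{th:main}. The discrepancy between $\log(n-1)$ and $\log n$ in the upper bound on $d$ is harmless: that bound is used only to ensure that $D$ is large, that $3d^mD^{-\alpha}\leq1$ in Lemma \ref{lem:start}, and that $d^{1/10}\leq(\alpha/2)\log D$, all of which hold here. We conclude as for Corollary \ref{cor:design}.
\end{proof}

A uniformly random affine bijection of a finite field is pairwise independent. It is classical that boundedly many affine maps expand poorly \cite{Klawe84,LW93}. The following estimate shows that they remain far from optimal up to a power of $\log n$.

\begin{proposition} \label{prop:affine}
Let $n=2^N$, and let $0\leq q<d$ be integers with $d\binom dq<N$. Any $d$ affine bijections of $\F_n$ satisfy $s_2\geq\sqrt{(q+1)(d-q)}$. In particular, $s_2\geq\sqrt{5(d-4)}$ whenever $5\leq d\leq N^{1/5}$.
\end{proposition}

\begin{proof}
Write the maps as $x\mapsto\beta_sx+b_s$, and let $A_s$ be the operator of composition with the $s$-th map. Let $\mathrm{tr}:\F_n\to\F_2$ be the field trace. The characters $\chi_\xi(x)=(-1)^{\mathrm{tr}(\xi x)}$, $\xi\neq0$, form an orthonormal basis of the functions of mean zero under the uniform measure, and
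\[ A_s\chi_\xi=(-1)^{\mathrm{tr}(\xi b_s)}\chi_{\beta_s\xi}. \]
For $J\subset[d]$, put $\beta_J=\prod_{s\in J}\beta_s$. The equations $\mathrm{tr}(\xi\beta_Jb_s)=0$, for $|J|=q$ and $s\in[d]$, are fewer than $N$ in number and $\F_2$-linear in $\xi$. So they have a solution $\xi_0\neq0$.

For $p\in\{q,q+1\}$, let $m_p(\xi)$ be the number of sets $J$ with $|J|=p$ and $\beta_J\xi_0=\xi$. Set $\phi_p=\sum_\xi\sqrt{m_p(\xi)}\,\chi_\xi$. This function has mean zero and squared norm $\binom dp$. By the choice of $\xi_0$, no sign appears in $A_s\phi_q$. Moreover, both $m_q(\xi)$ and $m_{q+1}(\beta_s\xi)$ are at least the number of sets $J$ counted by $m_q(\xi)$ that avoid $s$. Hence
\[ \sum_{s=1}^d\langle\phi_{q+1},A_s\phi_q\rangle=\sum_{s=1}^d\sum_\xi\sqrt{m_q(\xi)\,m_{q+1}(\beta_s\xi)}\geq(d-q)\binom dq. \]
Dividing by $\sqrt{\binom dq\binom d{q+1}}$ gives the first claim. The second is the case $q=4$.
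\end{proof}

\subsection{Implication concerning covariance-based bounds} \hfill\vspace{0.1cm}

For $n=2^N$, let $\mu$ be the Haar measure on the group of unitaries that are products of a diagonal unitary and an affine permutation of $\F_n$. Since the affine group is $2$-transitive, conjugation by this group splits $\mathcal M_n(\C)$ into three inequivalent irreducible pieces. These are the scalars, the traceless diagonal matrices and the matrices with zero diagonal. Thus $\mu$ is a $1$-design. Let $X=M_\Phi-P^{(1)}$, where $M_\Phi$ is the matrix of the channel \eqref{eq:Phi} sampled from $\mu$ with $k=1$. Its summands have norm $1/d$, and Schur orthogonality gives
\[ \|\E(XX^*)\|_\infty=\|\E(X^*X)\|_\infty=\frac1d,\qquad\|\mathbf{Cov}(X)\|_\infty=\frac1{d(n-1)}, \]
where $\mathbf{Cov}(X)$ is the covariance matrix of the entries of $X$.

Estimates of this size are all that the proof in \cite[Section 3]{Lancien24} takes from the design. Yet $\Phi$ acts on diagonal matrices by affine permutations. By Proposition \ref{prop:affine}, it satisfies $\|\Phi-\Pi^{(1)}\|_\infty\geq\sqrt{5(d-4)}/d$ for all $5\leq d\leq(\log_2n)^{1/5}$. No inequality relying only on those estimates can therefore prove optimality in this range.

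\section{Summary and perspectives}

We have shown that the polylogarithmic number of Kraus operators in earlier results is not a feature of designs of fixed order. For $4k$-designs a power of $\log\log n$ suffices, and for single-copy Clifford channels no growth condition is needed. The additional information supplied by a $4k$-design is that conjugating a typical short word by a fresh sample moves every small subspace almost entirely off itself.

We do not know whether the order $4k$ can be lowered for exact designs. The example of Section \ref{sec:perm} has small covariance but is not a $2$-design, so it leaves open the case of arbitrary unitary $2$-designs and $3$-designs. We also do not know whether the factor $\log\log n$ is necessary for some design of fixed order. Proposition \ref{prop:iterate} shows what would remove it: an initial bound of the form $D^{-c(d)}$ on the fraction of large singular values, as we obtained for the Clifford group.

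Finally, the results are asymptotic. We have not optimized the exponent $12$, and the constant $d_0(\alpha)$ produced by the proof is very large. For a fixed number of random Clifford unitaries, it remains to decide whether $\|\Phi-\Pi^{(1)}\|_\infty$ converges to $2\sqrt{d-1}/d$, as it does for Haar distributed unitaries.

\end{document}
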